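# GUARDED BANDIT TRIALS: PATIENT BENEFIT WITH NO LOSS OF SELECTION ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit-based clinical trial favours the therapy that is doing well and finally recommends its most played arm. We determine when this costs no accuracy against a balanced static trial of the same size. Outcomes are binary, and rules treat the arms symmetrically. For two arms, a rule that does not use the horizon matches the static trial's worst-case selection error at every even size if and only if it obeys a simple *guard*. For any number of arms, every guarded rule has stochastically no more failures than the static trial and recommends a stochastically no worse arm. One rule, least failures first, is the best guarded rule in both respects, at every size and for all success probabilities. With three or more arms, one of them uniquely best, its error is exponentially smaller than the static trial's.

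## 1 INTRODUCTION

A trial of $K\ge2$ therapies with binary outcomes is a stochastic multi-armed bandit. A patient given arm $k$ has a success with probability $p_k\in(0,1)$ and a failure with probability $q_k=1-p_k$. At any time, arm $k$ has a *record* $z_k=(N_k,F_k)$ of patients and failures.

An allocation rule picks the next arm from the history, possibly at random. All rules compared here are *symmetric*: relabelling the arms relabels their choices. Assigning the labels at random makes any rule symmetric. A rule is *horizon-free* if it does not use the trial size $N$.

After $N$ patients the trial recommends the most played arm (MPA), denoted $J$. Ties go to the arm with fewer failures and are then broken at random. The *static trial* has $N=Kn$ and gives each arm $n$ patients, so it recommends an arm with the most successes.

Abdulla and Ramprasath (2021) proposed running a trial with the algorithm UCB1 and drawing the inference from the MPA. Their simulations show fewer treatment failures than a standard adaptive design, but the sample size they derive exceeds that of a static trial. This raises two questions. Which bandit rules make the MPA as reliable as a static trial of the same size? Which of those rules is the most ethical?

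The answers rest on the following condition.

**The guard.** Arm $j$ is *eligible* for the next patient if

- (i) no arm has fewer patients than $j$, or
- (ii) no arm with at most as many patients as $j$ has fewer failures than $j$.

A rule is *guarded* if, almost surely, it chooses only eligible arms. Any bandit algorithm can be guarded by restricting it to these arms.

The *least failures* rule, LF, chooses an arm with the fewest failures. Ties go to the arm with most patients and are then broken at random. LF is a play-the-winner rule. It is horizon-free and always satisfies (ii).

We prove the following.

- Every guarded rule is at least as good as the static trial, both for its patients and in its recommendation (Theorem 1).
- LF is at least as good as every guarded rule in both respects, for every $N$ and all success probabilities (Theorem 2).
- For horizon-free two-arm rules, the guard is also necessary for matching the static trial's worst-case error at every even $N$. So LF is the uniformly most ethical of all such rules that match it (Theorem 3).
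- For $K\ge3$ and a unique best arm, the error exponent of LF is given by one polynomial equation and strictly exceeds the static exponent (Theorem 4).

Section 2 analyses guarded rules. It also covers counts and durations as outcomes, and Type-1 error against a separate control group. Section 3 proves the converse and measures the gain.

### 1.1 Literature Survey

Play-the-winner sampling is due to Robbins (1952) and Zelen (1969). Kelly (1981) obtained LF as the limit of the Gittins index rule when the discount factor tends to one. Bubeck et al. (2011) analysed the MPA and showed that small regret forces a slow decay of the selection error. Villar et al. (2015) found by simulation that index rules obtain patient benefit at a large cost in power.

The closest work is in ranking and selection. Nebenzahl and Sobel (1972) showed that for two arms and even $N$, play-the-winner sampling has the same probability of correct selection as equal allocation. Bechhofer and Kulkarni (1982) and Jennison (1983) showed that curtailed procedures, which take at most $n$ observations per arm, also preserve that probability. One step in the proof of Theorem 1 is their argument. Kulkarni and Jennison (1986) proved optimality results for expected sample sizes within that curtailed class. Here all $N$ patients are treated and no arm is capped. The new conclusions are the characterization by the guard, the ordering of the entire failure distribution, uniform optimality, and the strict gain in accuracy.

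Qin (2022) asked whether any adaptive rule is uniformly no worse than equal allocation. Wang et al. (2024) proved that its error exponent cannot be uniformly improved for two Bernoulli arms. Imbens et al. (2025) improved it for three or more Gaussian arms. Those results are asymptotic and concern only the recommendation. Theorems 1–3 are exact and also cover the patients in the trial.

Our proofs use a label-swapping argument going back to Bahadur (1950) and an interchange argument in the manner of Feldman (1962). The role of the configurations $p_1+p_2=1$ in Theorem 3 is familiar from Schlag (2006).

## 2 ANALYSIS OF GUARDED RULES FOR PATIENT BENEFIT AND STATISTICAL POWER

We work in a wider model. Arm $k$ produces independent *losses* $Y\ge0$ with density $\exp\{-\theta_k y-\psi(\theta_k)\}$ relative to a fixed measure that is not concentrated at one point. Then $\psi$ is strictly decreasing, and a larger $\theta_k$ gives stochastically smaller losses. Now $F_k$ denotes the total loss on arm $k$, and the guard, LF and the MPA are defined as before.

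Binary outcomes have $\theta_k=\log(p_k/q_k)$. Poisson counts of adverse events and exponential recovery times are other examples.

Let $f$ be bounded and nonincreasing, and let $u$ be nondecreasing. We compare rules by three criteria, with larger values being better:

$$\text{(a) } E f\Big(\sum_k F_k\Big),\qquad \text{(b) } E\sum_k N_k\,u(\theta_k),\qquad \text{(c) } E\,u(\theta_J).$$

"At least as good" always means for every such $f$ and $u$. Thus (a) is the stochastic order of the total loss, and (c) is the stochastic order of the recommended arm's quality. Criterion (b) includes the expected number of patients on the best arm.

For a symmetric rule, the criteria are unchanged if $\theta$ is replaced by a uniformly random permutation $\Theta$ of itself. We make this replacement as a device of proof. Given the history, the weight of a permutation is proportional to

$$\prod_k\exp\{-\Theta_kF_k-N_k\psi(\Theta_k)\},$$

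which depends only on the records $z=(z_1,\dots,z_K)$.

Put $m_k(z)=E[u(\Theta_k)\mid z]$. The three criteria are the expected final values of

$$V_a(z)=f\Big(\sum_kF_k\Big),\qquad V_b(z)=\sum_kN_km_k(z),\qquad V_c(z)=m_J(z).$$

Arms tied for the MPA have identical records, so $V_c$ is well defined.

Let $P_kV(z)$ be the conditional expectation of $V$ after one more patient on arm $k$. The tower property and the independence of outcomes given $\Theta$ yield

$$P_km_l=m_l,\qquad P_kP_l=P_lP_k. \tag{1}$$

Say that $j$ *outranks* $i$ if $N_j\ge N_i$ and $F_j\le F_i$.

**Lemma 1** If $j$ outranks $i$ at $z$, then $m_j\ge m_i$, $P_jV_a\ge P_iV_a$ and $P_jV_b\ge P_iV_b$ at $z$. The first inequality is strict if $z_j\ne z_i$ and $u$ is not constant on $\{\theta_1,\dots,\theta_K\}$.

*Proof.* Pair each permutation having $\Theta_j=s>t=\Theta_i$ with the one that exchanges these two values. The ratio of their weights is

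$$\exp\{(s-t)(F_i-F_j)+(N_j-N_i)(\psi(t)-\psi(s))\}.$$

This is at least 1, and exceeds 1 if $z_j\ne z_i$. The pair contributes $u(s)-u(t)$ times the difference of its weights to $m_j-m_i$. This proves both claims about $m$.

The function $\vartheta\mapsto E_\vartheta f(\sum_kF_k+Y)$ is nondecreasing. Using it in place of $u$ gives the claim for $V_a$. Finally, $P_kV_b=V_b+m_k$ by (1). □

**Lemma 2** If arm $k$ has fewer patients than the MPA, or satisfies (ii), then $P_kV_c(z)\ge V_c(z)$. In particular, this holds for every eligible arm unless all counts are equal.

*Proof.* Let $l$ be the MPA at $z$. If $N_k<N_l$, then after the next patient the MPA has $N_l$ patients and loss at most $F_l$. It therefore outranks $l$, and $P_kV_c\ge P_km_l=m_l$.

If $N_k=N_l$ and $k$ satisfies (ii), then $z_k=z_l$. Arm $k$ becomes the MPA, so $P_kV_c=m_k=m_l$. □

The next lemma turns a comparison for the last patient into a comparison of whole trials.

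**Lemma 3** Let $V$ be one of $\pm V_a,\pm V_b,V_c$. For each $z$, let $A^*(z)$ be a nonempty set of eligible arms. Suppose that whenever $j\in A^*(z)$, $i$ is eligible and $z_i\ne z_j$,

- (I) $P_jV(z)\ge P_iV(z)$;
- (II) $j$ still belongs to $A^*$ after one patient on arm $i$, whatever the outcome.

Then, for every $N$, always choosing from $A^*$ maximizes the expected final value of $V$ among guarded rules.

*Proof.* By backward induction, the optimal value with $r$ patients remaining is given by

$$W_0=V,\qquad W_r(z)=\max_{i\text{ eligible}}P_iW_{r-1}(z).$$

We show by induction on $r$ that every $j\in A^*(z)$ attains this maximum. An arm $i$ with $z_i=z_j$ gives the same value by symmetry, so let $z_i\ne z_j$. The case $r=1$ is (I).

For $r\ge2$, note that $i$ remains eligible after a patient on $j$, because neither $N_j$ nor $F_j$ decreases. Hence

$$P_iW_{r-1}(z)=P_iP_jW_{r-2}(z)=P_jP_iW_{r-2}(z)\le P_jW_{r-1}(z).$$

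The first equality uses (II) and the induction hypothesis, and the second uses (1). □

**Theorem 1** Let $K\ge2$ and $N=Kn$. For every $\theta$, every guarded rule is at least as good as the static trial in (a), (b) and (c). If $K=2$, there is equality in (c).

*Proof.* **Criteria (a) and (b).** Let $A^*$ contain the arms with the largest loss among those with the fewest patients. Take $j\in A^*$ and an eligible $i$. If $N_i=N_j$, then $F_i\le F_j$ by the choice of $j$. If $N_i>N_j$, then $F_i\le F_j$ by (ii). So $i$ outranks $j$, and Lemma 1 gives (I) for $-V_a$ and $-V_b$. Condition (II) holds because $i$ has more patients than $j$ after it is played.

By Lemma 3, choosing from $A^*$ is the *worst* guarded rule for (a) and (b). That rule ends with $n$ patients on every arm, so its final records have the static law.

**Criterion (c).** Generate each arm's sequence of losses in advance. Let $T_k$ be the sum of the first $n$ losses of arm $k$, and put $T^*=\min_kT_k$.

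Let $\tau<N$ be the number of patients already treated when the rule first selects an arm that has $n$ patients. Call this arm $J_0$. If this never happens, every arm ends with $n$ patients, and we put $\tau=N$ and $J_0=J$.

If $\tau<N$, every arm has at most $n$ patients at that time, and some arm has fewer. So $J_0$ satisfies (ii), and for all $k$,

$$T_{J_0}=F_{J_0}\le F_k\le T_k.$$

In both cases, therefore, $T_{J_0}=T^*$, and $T^*$ is observed by time $\tau$.

The arm $J_0$ depends only on the first $n$ losses of each arm and on the rule's randomization. By sufficiency, the conditional law of those losses given $(T_1,\dots,T_K)$ is free of the parameters. It is invariant under exchanging arms with equal $T_k$. Since the rule is symmetric, $J_0$ is conditionally uniform among the minimizers of $T_k$. Thus $(J_0,T^*)$ has the law of the static winner and its loss.

It remains to compare $J$ with $J_0$ when $\tau<N$. Let $\mathcal G$ be the history up to time $\tau$, including the selection of $J_0$. At time $\tau+1$ the MPA is $J_0$. By (1), the conditional mean of $V_c$ at that time is $E[u(\Theta_{J_0})\mid\mathcal G]$.

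From then until time $N$, the counts are never all equal, because one exceeds $n$. By Lemma 2, $V_c$ is a submartingale over this period. Hence, for every bounded $w\ge0$,

$$E[w(T^*)\,u(\Theta_J)]\ \ge\ E[w(T^*)\,u(\Theta_{J_0})]. \tag{2}$$

Taking $w=1$ proves (c). For $K=2$, an arm with more than $n$ patients is the final MPA, so $J=J_0$. □

Inequality (2) also transfers Type-1 error control. Suppose outcomes are binary and the $K$ arms are experimental. Add an independent control group of fixed size, with success probability $p_0$ and $F_0$ failures, which plays no part in allocation.

Suppose the static trial declares its winner superior to control with probability $\phi(T^*,F_0)$. A guarded trial observes $T^*$, so it can use the same $\phi$ to declare its MPA superior.

**Corollary 1** Let $N=Kn$. For all $p_0,\dots,p_K$, the guarded trial is no more likely than the static trial to declare an arm with $p_k\le p_0$ superior. For every $\Delta>0$, it is at least as likely to declare an arm with $p_k\ge p_0+\Delta$ superior.

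*Proof.* Both trials make a declaration with the same probability. Apply (2) with $w(t)=E\phi(t,F_0)$, taking $u$ to be the indicator of $p>p_0$ and then of $p\ge p_0+\Delta$. □

For binary outcomes, these results also allow delayed responses, provided the delays are independent of arms and outcomes. To check (ii), count the candidate arm's pending outcomes as failures and all other pending outcomes as successes. An arm that passes is eligible whatever those outcomes are. Clause (i) always supplies an arm without using any outcomes.

**Theorem 2** For every $K\ge2$, $N$ and $\theta$, LF is at least as good as every guarded rule in (a) and (b). For binary outcomes, it is also at least as good in (c). The competing rule may be randomized and may use the horizon.

*Proof.* Let $A^*$ be the set of arms LF may choose. Take $j\in A^*$ and an eligible $i$ with $z_i\ne z_j$. Then $F_j\le F_i$. If $N_i>N_j$, arm $i$ must satisfy (ii), so $F_i=F_j$, which contradicts LF's tie-breaking. Thus $j$ outranks $i$, and Lemma 1 gives (I) for $V_a$ and $V_b$.

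Either $F_i>F_j$, or $F_i=F_j$ and $N_i<N_j$. So after one more patient, arm $i$ has either a larger loss than $j$, or the same loss and at most as many patients. This is (II).

It remains to check (I) for $V_c$ with binary outcomes. Let $l$ be the MPA. Call $k$ a *contender* if $N_k=N_l$, or if $N_k=N_l-1$ and $F_k<F_l$. If a contender is played, it becomes the MPA, possibly tied, whatever the outcome. If any other arm is played, $l$ remains the MPA, possibly tied. By (1),

$$P_kV_c=\begin{cases}m_k&\text{if $k$ is a contender},\\ m_l&\text{otherwise.}\end{cases}$$

If $i$ is a contender, so is $j$, because $j$ outranks $i$. Then (I) reads $m_j\ge m_i$. If $i$ is not a contender, then $P_iV_c=V_c\le P_jV_c$ by Lemma 2. Lemma 3 completes the proof. □

## 3 LEAST FAILURES COMPARED TO STATIC AND BANDIT-BASED CLINICAL TRIALS

Outcomes are binary throughout this section. We first show that for two arms the guard is forced by the accuracy requirement.

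Fix $\Delta\in(0,1)$. For a two-arm rule $A$ with $N=2n$ patients, define the worst-case selection error

$$\beta_A(n)=\sup_{p_1-p_2\ge\Delta}P(J=2).$$

**Theorem 3** For a symmetric, horizon-free rule $A$ with two binary arms, the following are equivalent.

1. $\beta_A(n)\le\beta_{\rm static}(n)$ for every $n\ge1$.
2. $A$ is guarded.
3. $A$ has exactly the static trial's selection error for every $n$ and every $(p_1,p_2)$.

Among all such rules, LF has stochastically the fewest failures and the smallest expected number of patients on the inferior arm, for every $N$ and every $(p_1,p_2)$.

*Proof.* Theorem 1 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. Once $1\Rightarrow2$ is proved, the last assertion follows from Theorem 2. Put $\rho=(1+\Delta)/2$.

**The static worst case is $(\rho,1-\rho)$.** Lowering $p_1$ cannot reduce the static error, so take $p_1-p_2=\Delta$. The difference $D_n$ of the two success totals is a sum of $n$ independent steps. A step is $+1$ with probability $s=p_1q_2$, is $-1$ with probability $s-\Delta$, and is $0$ otherwise.

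The error is $E\chi(D_n)$, where $\chi$ equals $1$, $\tfrac12$ and $0$ on negative, zero and positive arguments. Its derivative in $s$ is

$$nE[\chi(D_{n-1}+1)+\chi(D_{n-1}-1)-2\chi(D_{n-1})]=\frac n2\,[P(D_{n-1}=1)-P(D_{n-1}=-1)].$$

Reflecting paths shows that this is nonnegative. Since $p_1+q_2=1+\Delta$, the largest value of $s$ occurs at $p_1=q_2=\rho$.

**At this pair, the recommendation must follow a majority vote.** Count a success as a vote for the patient's arm and a failure as a vote for the other arm. Let $M$ be the number of votes for arm 1. Under $(\rho,1-\rho)$, each vote goes to arm 1 with conditional probability $\rho$, whichever arm is played. So $M$ is Binomial$(2n,\rho)$ under every rule.

A complete history $H$ has probability $c(H)\rho^M(1-\rho)^{2n-M}$, where $c(H)$ is the product of the rule's allocation probabilities. Under the reversed pair, its probability is $c(H)(1-\rho)^M\rho^{2n-M}$. By symmetry, the error is the average of the errors under the two pairs. It is therefore at least

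$$\frac12\sum_Hc(H)\min\{\rho^M(1-\rho)^{2n-M},\,(1-\rho)^M\rho^{2n-M}\}=P(M<n)+\tfrac12P(M=n). \tag{3}$$

The inequality is strict if some possible history recommends an arm with fewer than $n$ votes. The static trial has $M=n+D_n$, so the right side of (3) equals $\beta_{\rm static}(n)$.

**A violation of the guard produces such a history.** Suppose that, with positive probability, $A$ selects arm $j$ when $N_j>N_k$ and $F_j>F_k$, where $k$ is the other arm. Fix such a history and put $n=N_j$. At most $2n-1$ patients have been treated. As $A$ is horizon-free, the same history is possible in the trial of size $2n$.

Extend it by letting all further patients on $j$ fail and all further patients on $k$ succeed. Arm $j$ ends with more than $n$ patients, so it is recommended. But it has only $n-F_j+F_k<n$ votes. Hence $\beta_A(n)>\beta_{\rm static}(n)$. □

Under LF, the failure counts never differ by more than one. The strong law of large numbers then gives the familiar limits

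$$\frac{N_k}{N}\to\frac{1/q_k}{\sum_l1/q_l},\qquad \frac1N\sum_kF_k\to\frac{K}{\sum_l1/q_l}. \tag{4}$$

So for $p_1>p_2$, the play-the-winner share $q_1/(q_1+q_2)$ is the smallest limiting expected share of the inferior arm among the rules of Theorem 3. In particular, no symmetric horizon-free rule with sublinear regret, UCB1 included, satisfies statement 1.

We now measure how much LF gains over the static trial.

**Theorem 4** Consider LF with binary outcomes.

**(A)** Let $N=Kn$ with $n\ge2$, and suppose the $p_k$ are not all equal. Then LF has strictly fewer expected failures than the static trial. If $K\ge3$, it also has a strictly larger probability of recommending a best arm.

**(B)** Let $p_1>p_2\ge\dots\ge p_K$, and put $g=\sqrt{p_1p_2}$ and $h=\sqrt{q_1q_2}$. Let $y$ be the unique root in $(g,1)$ of

$$(y-g)^2\prod_{k=3}^K(y-p_k)=\prod_{k=1}^Kq_k. \tag{5}$$

Then $P(J\ne1)\le Cy^N$ for every $N$, with $C$ given in (7), and $P(J\ne1)=y^{N+o(N)}$. The static error is $y_0^{N+o(N)}$, where $y_0=(g+h)^{2/K}$. If $K\ge3$, then $y<y_0$.

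*Proof of (A).* Consider the guarded rule that follows LF but gives the last patient a least played arm. By the proof of Theorem 2, LF's last choice always outranks that arm.

With positive probability, the first $K-1$ arms tried each fail at once and the remaining arm then has only successes. On this history, the two last choices have different records. By Lemma 1, with $u$ equal to the success probability, LF has strictly fewer expected failures than the modified rule. By Theorem 1, the modified rule has no more than the static trial.

Now let $K\ge3$, and let $u$ be the indicator of $p\ge\max_kp_k$. With positive probability, the first arm tried has $n$ successes and then a failure, and the second has $n$ successes. At this point $2n+1<N$ patients have been treated, and $\tau=n$ has passed. LF plays the second arm again. A success gives it record $(n+1,0)$ against the first arm's $(n+1,1)$. By the strict part of Lemma 1, this step of the submartingale has a strictly positive expected increment. So (2) is strict for $w=1$.

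*Proof of (B).* The left side of (5) increases from zero on $[g,1]$. At $y=1$ it exceeds the right side, because $g+h<1$. So the root exists and is unique.

Let $Q$ be the law of LF with success probabilities $x_1=x_2=g/y$ and $x_k=p_k/y$ for $k\ge3$. Put

$$b_k=\frac{q_kx_k}{p_k(1-x_k)},\qquad B=\prod_k\max(1,b_k).$$

Equation (5) gives $\prod_kb_k=1$. On histories of length $N$,

$$\frac{dP}{dQ}=y^N\Big(\frac{p_1}{p_2}\Big)^{(N_1-N_2)/2}\prod_kb_k^{F_k}. \tag{6}$$

The $F_k$ differ by at most one, so the last product lies in $[1/B,B]$. On $\{J=2\}$ we have $N_2\ge N_1$, and hence $P(J=2)\le By^N$.

For $k\ge3$, exchange labels $2$ and $k$ in a history with $J=k$. Write $r_k=q_kp_2/(p_kq_2)\ge1$. The ratio of the original probability to the new one is

$$(p_k/p_2)^{N_k-N_2}\,r_k^{F_k-F_2}\le r_k.$$

So $P(J=k)\le r_kP(J=2)$. This proves the upper bound with

$$C=B\sum_{k=2}^K\frac{q_kp_2}{p_kq_2}. \tag{7}$$

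Under $Q$, we have $x_1=x_2>x_k$ for $k\ge3$. By (4), $(N_1-N_2)/N\to0$ and eventually $J\in\{1,2\}$, almost surely. By symmetry, for each $\varepsilon>0$,

$$Q(J=2,\ |N_1-N_2|\le\varepsilon N)\to\tfrac12.$$

Applying (6) on this event and letting $\varepsilon\to0$ gives the matching lower exponent.

In the static trial, arm 2 is the likeliest arm to match or beat arm 1. For independent outcomes $X_1,X_2$ of these arms, $\inf_tEe^{t(X_2-X_1)}=(g+h)^2$. Cramér's theorem gives the static error $(g+h)^{2n+o(n)}$, as in Glynn and Juneja (2004).

Finally, let $K\ge3$. Superadditivity of the geometric mean gives

$$y_0=\big[(g+h)^2(g+(1-g))^{K-2}\big]^{1/K}\ \ge\ g+\big[h^2(1-g)^{K-2}\big]^{1/K}.$$

For $k\ge3$ we have $p_k<g<y_0<1$, so $(y_0-p_k)/q_k>(y_0-g)/(1-g)$. Therefore

$$(y_0-g)^2\prod_{k\ge3}\frac{y_0-p_k}{q_k}>\frac{(y_0-g)^K}{(1-g)^{K-2}}\ge q_1q_2.$$

The left side of (5) thus exceeds the right side at $y_0$, which proves $y<y_0$. □

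For planning values of the $p_k$, any $N\ge\log(C/\beta)/\log(1/y)$ guarantees selection error at most $\beta$. Table 1 evaluates (4) and (5). The saving shown is $1-\log y_0/\log y$, the limiting reduction in trial size as $\beta\to0$.

Table 1: Error exponents per patient and limiting failure rates

| Success probabilities | Static exponent | LF exponent | Saving | Static failure rate | LF failure rate |
|---|---|---|---|---|---|
| 0.9, 0.7 | 0.0336 | 0.0336 | 0% | 0.200 | 0.150 |
| 0.5, 0.3, 0.3 | 0.0142 | 0.0149 | 4% | 0.633 | 0.618 |
| 0.8, 0.6, 0.4 | 0.0164 | 0.0198 | 17% | 0.400 | 0.327 |
| 0.9, 0.8, 0.7, 0.6 | 0.00505 | 0.00710 | 29% | 0.250 | 0.192 |
| 0.95, 0.9, 0.5, 0.5, 0.5 | 0.00186 | 0.00382 | 51% | 0.330 | 0.139 |

The second row is the instance on which Wang et al. (2024) showed that the Successive Rejects algorithm loses to equal allocation.

## 4 FUTURE DIRECTIONS

The necessity of the guard is proved only for two arms and horizon-free rules. With more arms, or a known horizon, unguarded rules may match the static trial's accuracy with still fewer failures. Describing those rules is the natural next problem.

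Theorem 3 concerns selection, and Corollary 1 controls Type-1 error using a control group of fixed size. Abdulla and Ramprasath (2021) also consider declaring a new drug superior only when it receives more than 60% of the patients. A corresponding characterization for such thresholds, with the control arm allocated adaptively, is not obtained here.
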